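# A Short Proof of the Optimistic Fréchet Distance Bound for Online Selection of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting among generative models online requires a lower confidence bound on each model's Fréchet Distance (FD). The main theorem of Hu, Leung and Farnia (2025) supplies such a bound for Gaussian embeddings. Its proof combines matrix perturbation inequalities, sub-exponential tail bounds and a dimension-free concentration theorem for sample covariances. We give a short proof that uses none of these. The empirical FD is a sum of two squared Euclidean distances, so the standard Gaussian concentration inequality controls its fluctuations. Its bias is governed by a matrix that is diagonal by symmetry, and one second-moment calculation bounds that matrix. The argument recovers the theorem with its exact bonus. It also gives a two-sided error of order $n^{-1/2}$ in place of $n^{-1/4}$, for all sample sizes and covariances. With this smaller bonus, the regret bound of the FD-UCB algorithm improves from $\widetilde O(T^{3/4})$ to $\widetilde O(\sqrt T)$.

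## 1 INTRODUCTION

Generative models are commonly ranked by the Fréchet Distance between the embeddings of generated and real data (Dowson and Landau, 1982; Heusel et al., 2017). Because samples are expensive, Hu, Leung and Farnia (2025), abbreviated HLF below, treat the search for the best model as a bandit problem. Their FD-UCB algorithm subtracts a bonus from each empirical score and queries the model with the lowest result. Their main theorem states that the adjusted score is optimistic: with high probability it does not exceed the true FD. The bonus has no explicit dependence on the embedding dimension.

The difficulty is the matrix square root in the definition of FD. HLF bound the error of the score by the errors of the sample mean and sample covariance, and then estimate those errors. This takes an intermediate theorem and nine lemmas. One of the lemmas imports a substantial result, the effective-rank bound for a sample covariance in operator norm.

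In this work we split the error into fluctuation and bias, and never estimate the operator norm of a random matrix. The fluctuation involves two distances from the data to fixed sets, and distances are Lipschitz. The bias involves only the *expected* square root of the sample covariance. That matrix is diagonal in an eigenbasis of the true covariance, so it can be bounded one entry at a time. Apart from elementary linear algebra and Gaussian moments, the only input is the textbook concentration inequality for Lipschitz functions. Our contributions are:

- Proving HLF's Theorem 1, with its constants unchanged, from one concentration inequality and one short lemma.
- Obtaining from the same argument a smaller two-sided bound that needs neither a minimum sample size nor a nonsingular covariance.
- Recovering the regret bound of FD-UCB, and improving it to $\widetilde O(\sqrt T)$ when the smaller bonus is used.

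## 2 RELATED WORK

**Online selection of generative models.** The problem, the FD-UCB algorithm and the statement of Theorem 1 are due to HLF. Theirs is the only earlier argument for that theorem that we know. It relies on the covariance bounds of Koltchinskii and Lounici (2017) and Zhivotovskiy (2024). Dibaei Nia and Farnia (2026) prove $\widetilde O(\sqrt T)$ FD regret for a greedy algorithm over mixtures of models. They assume bounded embeddings, eigenvalue lower bounds and an interior optimum, and their constant may depend on the dimension.

**Estimation of the Fréchet Distance.** Rippl et al. (2016) derive limit laws for the empirical FD, and Bińkowski et al. (2018) document its bias. Under a normalization of the means and covariances, Chen et al. (2026) use resolvent expansions to show that the worst-case bias is $\Theta(d^2/n)$ and the worst-case variance is $\Theta(d/n+d^2/n^2)$. Their bias rate is better than the worst case of our Lemma 1 when $n\gg d$. These rates do not imply Theorem 1, which asserts an exponential tail bound and allows $n\ll d$.

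**Origins of the techniques.** Writing the covariance part of FD as a distance between matrix factors is classical (Bhatia et al., 2019). The Lipschitz dependence of a Wasserstein distance on the sample points is also a known device, used for example by Gozlan (2009). For smooth functionals of a sample covariance, Koltchinskii (2017) treats fluctuations by Gaussian concentration and exploits orthogonal invariance in studying the bias. We follow the same division for a nonsmooth functional. The scalar inequality in Lemma 1 is the usual way to pass from a squared norm to a norm (compare Vershynin, 2018, Section 3.1). Our contribution is the bias estimate assembled from these ingredients, and the observation that it suffices for the whole theorem.

## 3 PRELIMINARIES

### 3.1 Fréchet Distance

We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. We use the inequality $\|AB\|_*\le\|A\|_*\|B\|_2$ and the following consequence of the singular value decomposition:

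$$\|A\|_*=\max_{U\in\mathbb R^{d\times m}:\ UU^\top=I_d}\operatorname{Tr}[AU^\top]\qquad\text{for } A\in\mathbb R^{d\times m},\ m\ge d. \tag{1}$$

The real embeddings have known mean $\mu_{\rm r}\in\mathbb R^d$ and covariance $\Sigma_{\rm r}$. Put $R=\Sigma_{\rm r}^{1/2}$. For $S\succeq0$, the matrices $S\Sigma_{\rm r}$ and $RSR$ have the same eigenvalues. Hence

$$F(S):=\operatorname{Tr}[(S\Sigma_{\rm r})^{1/2}]=\operatorname{Tr}[(RSR)^{1/2}]=\|RM\|_*\qquad\text{whenever } MM^\top=S. \tag{2}$$

A model whose embeddings have mean $\mu$ and covariance $\Sigma$ has the score

$$\mathrm{FD}=\|\mu-\mu_{\rm r}\|_2^2+\operatorname{Tr}[\Sigma]+\operatorname{Tr}[\Sigma_{\rm r}]-2F(\Sigma).$$

Given independent embeddings $x_1,\dots,x_n$ from the model, the empirical score $\widetilde{\mathrm{FD}}^n$ is the same expression evaluated at

$$\widehat\mu=\frac1n\sum_{k=1}^n x_k,\qquad \widehat\Sigma=\frac1n\sum_{k=1}^n(x_k-\widehat\mu)(x_k-\widehat\mu)^\top .$$

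### 3.2 Gaussian Concentration

Let $Z$ have independent $\mathcal N(0,1)$ entries, and let $h=h(Z)$ be a real function that is $\sigma$-Lipschitz in the Euclidean norm of those entries. Then $\mathbb E e^{\theta(h-\mathbb Eh)}\le e^{\theta^2\sigma^2/2}$ for every real $\theta$ (Boucheron et al., 2013, Theorem 5.5). Letting $\theta\to0$ and applying Chernoff's bound give, respectively,

$$\operatorname{Var}(h)\le\sigma^2,\qquad \mathbb P\left(|h-\mathbb Eh|>\sigma\sqrt{2L}\right)\le2e^{-L}\quad(L>0). \tag{3}$$

## 4 ONLINE SELECTION OF GENERATIVE MODELS

There are $G$ models. A subscript $g$ marks the quantities of model $g$, and is omitted when one model is fixed. FD-UCB first draws $N$ samples from every model. At each step $t=1,\dots,T$, it picks a model $g_t$ of smallest index and draws $b$ more samples from it. A model's index is $-\infty$ until its first pick. After that it is $\widetilde{\mathrm{FD}}_g^n-W_g^n$, where $n$ is the model's current sample count and $W_g^n$ is a bonus.

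Let $\mathrm{FD}^*=\min_g\mathrm{FD}_g$ and $\Gamma=\max_g\mathrm{FD}_g-\mathrm{FD}^*$. We charge $\Gamma$ for each initial sample and define

$$\mathrm{Regret}(T)=NG\Gamma+\sum_{t=1}^T(\mathrm{FD}_{g_t}-\mathrm{FD}^*).$$

## 5 FRÉCHET DISTANCE-BASED CONFIDENCE BOUNDS

We first state HLF's theorem with all of its parameters written out. For $\Sigma\ne0$, let $\mathbf r=\operatorname{Tr}[\Sigma]/\|\Sigma\|_2$ be the effective rank. Let $\kappa\ge\sqrt{8/3}$. This is HLF's sub-Gaussian constant, since $\sqrt{8/3}$ is the $\psi_2$-norm of a standard normal variable.

**Theorem 1 (Optimistic FD score; HLF, Theorem 1).** *Suppose the embeddings have law $\mathcal N(\mu,\Sigma)$ and $\Sigma_{\rm r}\succ0$. Let $\delta\in(0,1)$, $L=\log(6/\delta)$ and $n\ge4\mathbf r+\log(3/\delta)$. Define*

$$\Delta_\mu=\sqrt{\frac{\sqrt{8\operatorname{Tr}[\Sigma^2]L}+8\|\Sigma\|_2L}{n}},\qquad \Delta_\Sigma=20\kappa^2\|\Sigma\|_2\sqrt{\frac{4\mathbf r+\log(3/\delta)}{n}}+\Delta_\mu^2,$$

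$$\mathcal B^n=2\Delta_\mu\left(\Delta_\mu+\|\widehat\mu-\mu_{\rm r}\|_2\right)+\operatorname{Tr}[R]\sqrt{8\Delta_\Sigma}+\operatorname{Tr}[\Sigma]\sqrt{\frac{8L}{n}}+\frac{8\|\Sigma\|_2L}{n}. \tag{4}$$

*Then $\widetilde{\mathrm{FD}}^n-\mathcal B^n\le\mathrm{FD}$ with probability at least $1-\delta$.*

Theorem 1 follows from the next bound by comparing terms. Appendix A contains both proofs in full.

**Theorem 2 (Two-sided error of the empirical FD).** *Suppose the embeddings have law $\mathcal N(\mu,\Sigma)$, with arbitrary $\Sigma,\Sigma_{\rm r}\succeq0$. Let $n\ge1$, $L\ge1$ and $\varepsilon=\sqrt{2\|\Sigma\|_2L/n}$. With probability at least $1-4e^{-L}$, the error $|\widetilde{\mathrm{FD}}^n-\mathrm{FD}|$ is at most*

$$\mathcal C^n(L):=2\varepsilon\|\widehat\mu-\mu_{\rm r}\|_2+\operatorname{Tr}[R]\left(2\varepsilon+\sqrt{\frac{8\operatorname{Tr}[\Sigma]}{n}}\right)+2\varepsilon\sqrt{\operatorname{Tr}[\Sigma]}+4\varepsilon^2. \tag{5}$$

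**Remark 1 (A missing term in the original argument).** HLF's Lemma 1 asserts that $\|\widehat\mu-\mu\|_2\le\Delta_\mu$ with high probability. However, $\Delta_\mu^2$ omits the expectation $\mathbb E\|\widehat\mu-\mu\|_2^2=\operatorname{Tr}[\Sigma]/n$. For $\Sigma=I_d$, the asserted event is $\chi_d^2\le\sqrt{8dL}+8L$, whose probability tends to zero as $d\to\infty$. Restoring the term would enlarge the bonus. Our proof does not bound $\|\widehat\mu-\mu\|_2$, and it shows that the bonus (4) is valid as printed.

**Remark 2 (The sample size).** As in HLF's proof, the probability in Theorem 1 refers to each fixed $n$. The statement would be false for all $n$ simultaneously. To see this, take $d=1$, $\mu=\mu_{\rm r}=0$ and $\Sigma=1$. When $R=0$, the error is $\frac1n\sum_k(x_k^2-1)$, while $\mathcal B^n=O(n^{-1/2})$ almost surely. The law of the iterated logarithm then gives, almost surely, a strict violation at some admissible $n$. By continuity in $R$ and Fatou's lemma, the probability of some violation tends to one as $R\downarrow0$.

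## 6 REGRET OF FRÉCHET DISTANCE-BASED SELECTION

Because Theorem 2 is two-sided, it also controls regret. Put $m_g=\|\mu_g-\mu_{\rm r}\|_2$ and $s_g=(\|\Sigma_g\|_F+\|\Sigma_g\|_2)^{1/2}$, and define

$$\begin{aligned}
D_0&=\max_g\left\{m_g\sqrt{\|\Sigma_g\|_2}+\left(\operatorname{Tr}[R]+\sqrt{\|\Sigma_g\|_2}\right)\sqrt{\operatorname{Tr}[\Sigma_g]}\right\},\\
D_1&=\max_g\ \operatorname{Tr}[R]\left(\|\Sigma_g\|_2^2(\mathbf r_g+1)\right)^{1/4},\\
D_2&=\max_g\left\{(m_g+\operatorname{Tr}[R])s_g+\operatorname{Tr}[\Sigma_g]\right\}.
\end{aligned}$$

The parameters $D_1$ and $D_2$ are those of HLF. The notation $\widetilde O$ hides constants, including $\kappa$, and powers of $\log(12GT/\delta)$.

**Theorem 3 (Regret of FD-UCB).** *Suppose every model has Gaussian embeddings. Let $\delta\in(0,1)$ and $L=\log(6T/\delta)$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $W_g^n$ is the bonus (4) with $\delta/T$ in place of $\delta$, and $N\ge\max_g4\mathbf r_g+\log(3T/\delta)$, then*

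$$\mathrm{Regret}(T)\le\widetilde O\left(D_1(G/b)^{1/4}T^{3/4}+D_2\sqrt{GT/b}\right)+(N+1)G\Gamma .$$

*(b) If $W_g^n=\mathcal C_g^n(L)$ and $N=0$, then*

$$\mathrm{Regret}(T)\le\widetilde O\left(D_0\sqrt{GT/b}\right)+G\Gamma .$$

Part (a) gives HLF's Theorem 3, in which $\Gamma$ is treated as a constant. The proof is in Appendix B.

## 7 CONCLUSION

The optimistic FD bound follows from Gaussian concentration for two distance functions and a second-moment estimate for a diagonal matrix. The same proof shows that the $n^{-1/4}$ term in the original bonus can be replaced by a term of order $n^{-1/2}$. Both halves of the argument use the Gaussian assumption of Theorem 1. We have not addressed HLF's separate results on bounded embeddings and on the Inception Score. Extending the bias estimate to distributions without sign symmetry is a natural next question.

## A PROOFS IN SECTION 5: CONFIDENCE BOUNDS

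### A.1 Proof of Theorem 1: Optimistic FD Score

*Proof.* Apply Theorem 2 with $L=\log(6/\delta)$, so that $4e^{-L}\le\delta$. Each of the four terms in (5) is at most the corresponding term in (4). For the first, use $\varepsilon\le\Delta_\mu$. For the third, use $\|\Sigma\|_2\le\operatorname{Tr}[\Sigma]$. The fourth terms are equal. For the second, $\mathbf r\le n$ and $20\kappa^2\ge1$ give

$$\left(2\varepsilon+\sqrt{\frac{8\operatorname{Tr}[\Sigma]}{n}}\right)^2\le8\left(\varepsilon^2+\|\Sigma\|_2\frac{2\mathbf r}{n}\right)\le8\left(\Delta_\mu^2+\|\Sigma\|_2\sqrt{\frac{4\mathbf r}{n}}\right)\le8\Delta_\Sigma .\qquad\blacksquare$$

### A.2 Proof of Theorem 2: Error of the Empirical FD

*Proof.* **(1) Two distances.** Write $x_k=\mu+\Sigma^{1/2}z_k$, where the matrix $Z=[z_1,\dots,z_n]$ has independent standard normal entries. Let $P=I_n-\mathbf 1\mathbf 1^\top/n$ be the centering projection. Then

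$$\widehat\mu=\mu+\tfrac1n\Sigma^{1/2}Z\mathbf 1,\qquad \widehat\Sigma=MM^\top,\quad\text{where } M=\tfrac1{\sqrt n}\Sigma^{1/2}ZP. \tag{6}$$

If $n<d$, append zero columns to $M$ to make it square. Set

$$h_1=\|\widehat\mu-\mu_{\rm r}\|_2,\qquad h_2=\min_{UU^\top=I_d}\|M-RU\|_F .$$

Expanding the square and using (1) and (2) gives $h_2^2=\operatorname{Tr}[\widehat\Sigma]+\operatorname{Tr}[\Sigma_{\rm r}]-2F(\widehat\Sigma)$. Therefore $\widetilde{\mathrm{FD}}^n=h_1^2+h_2^2$.

By (6), both $\widehat\mu$ and $M$ are $\sigma$-Lipschitz functions of $Z$ in Frobenius norm, with $\sigma=\sqrt{\|\Sigma\|_2/n}$. The distance to a fixed set is 1-Lipschitz, so $h_1$ and $h_2$ are also $\sigma$-Lipschitz.

**(2) Fluctuation.** Note that $\varepsilon=\sigma\sqrt{2L}\ge\sigma$. By (3), with probability at least $1-4e^{-L}$,

$$|h_j-\mathbb Eh_j|\le\varepsilon\qquad(j=1,2). \tag{7}$$

On this event,

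$$\left|h_j^2-\mathbb E[h_j^2]\right|\le|h_j-\mathbb Eh_j|\,(h_j+\mathbb Eh_j)+\operatorname{Var}(h_j)\le2\varepsilon\min\{h_j,\mathbb Eh_j\}+2\varepsilon^2 .$$

For $j=1$, bound the minimum by $h_1$. For $j=2$, bound it by

$$\mathbb Eh_2\le\sqrt{\mathbb E[h_2^2]}\le\sqrt{\operatorname{Tr}[\Sigma]+\operatorname{Tr}[R^2]}\le\sqrt{\operatorname{Tr}[\Sigma]}+\operatorname{Tr}[R].$$

Summing over $j$ yields

$$\left|\widetilde{\mathrm{FD}}^n-\mathbb E\widetilde{\mathrm{FD}}^n\right|\le2\varepsilon\left(\|\widehat\mu-\mu_{\rm r}\|_2+\sqrt{\operatorname{Tr}[\Sigma]}+\operatorname{Tr}[R]\right)+4\varepsilon^2 .$$

Adding the bias bound of Lemma 1 below gives (5). $\blacksquare$

### A.3 Bias of the Empirical FD

**Lemma 1 (Dimension-free bias).** *In the setting of Theorem 2,*

$$0\le\mathbb E\widetilde{\mathrm{FD}}^n-\mathrm{FD}\le\operatorname{Tr}[R]\sqrt{8\operatorname{Tr}[\Sigma]/n}.$$

*Proof.* **(1) Reduction to one matrix.** We have $\mathbb E\|\widehat\mu-\mu_{\rm r}\|_2^2=\|\mu-\mu_{\rm r}\|_2^2+\operatorname{Tr}[\Sigma]/n$ and $\mathbb E\widehat\Sigma=(1-1/n)\Sigma$. The two terms $\operatorname{Tr}[\Sigma]/n$ cancel, so the bias equals $2(F(\Sigma)-\mathbb EF(\widehat\Sigma))$. Put $K=\Sigma^{1/2}-\mathbb E[\widehat\Sigma^{1/2}]$. By (2), Jensen's inequality and the triangle inequality,

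$$F(\Sigma)-\mathbb EF(\widehat\Sigma)\le\|R\Sigma^{1/2}\|_*-\|R\,\mathbb E[\widehat\Sigma^{1/2}]\|_*\le\|RK\|_*\le\operatorname{Tr}[R]\,\|K\|_2 . \tag{8}$$

**(2) The matrix $K$ is diagonal.** Choose orthonormal coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For every diagonal sign matrix $J$, the vectors $J(x_k-\mu)$ have the same joint law as the vectors $x_k-\mu$. Hence $J\widehat\Sigma^{1/2}J=(J\widehat\Sigma J)^{1/2}$ has the same law as $\widehat\Sigma^{1/2}$. Thus $JKJ=K$ for all such $J$, which forces the off-diagonal entries of $K$ to vanish.

**(3) The diagonal entries.** If $\lambda_i=0$, then $\widehat\Sigma e_i=0$ and $K_{ii}=0$. Suppose $\lambda_i>0$. The projection $P$ in (6) has rank $n-1$, so $n\widehat\Sigma$ has the law of $\sum_{k=1}^{n-1}y_ky_k^\top$ with independent $y_k\sim\mathcal N(0,\Sigma)$. Consequently

$$\mathbb E[\widehat\Sigma_{ji}^2]=\frac{n-1}{n^2}\lambda_i\lambda_j\quad(j\ne i),\qquad \mathbb E[(\widehat\Sigma_{ii}-\lambda_i)^2]=\frac{2n-1}{n^2}\lambda_i^2 .$$

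Apply the scalar inequality $(\sqrt x-\sqrt{\lambda_i})^2\le(x-\lambda_i)^2/\lambda_i$ to the eigenvalues of $\widehat\Sigma$. This gives

$$K_{ii}^2\le\mathbb E\left\|(\widehat\Sigma^{1/2}-\sqrt{\lambda_i}I)e_i\right\|_2^2\le\frac{\mathbb E\|(\widehat\Sigma-\lambda_iI)e_i\|_2^2}{\lambda_i}=\frac{(n-1)\operatorname{Tr}[\Sigma]+n\lambda_i}{n^2}\le\frac{2\operatorname{Tr}[\Sigma]}{n}.$$

Since $\|K\|_2=\max_i|K_{ii}|$, inequality (8) proves the upper bound.

**(4) The sign of the bias.** This step is needed only for the two-sided statement. Let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $R\Sigma R$. For $A\succeq0$, Cauchy–Schwarz gives $u_i^\top A^{1/2}u_i\le(u_i^\top Au_i)^{1/2}$. By Jensen's inequality and $\mathbb E\widehat\Sigma\preceq\Sigma$,

$$\mathbb EF(\widehat\Sigma)\le\sum_i\mathbb E\sqrt{u_i^\top R\widehat\Sigma Ru_i}\le\sum_i\sqrt{u_i^\top R\Sigma Ru_i}=F(\Sigma).\qquad\blacksquare$$

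## B PROOFS IN SECTION 6: REGRET OF FD-UCB

*Proof of Theorem 3.* We use the standard optimism argument (Auer et al., 2002), as HLF do.

**(1) The good event.** Draw an infinite sequence of samples from each model in advance, and let the algorithm read them in order. Fix an optimal model $g^*$ and put $L'=\log(12GT/\delta)$. At every sample size $n=N+kb$ with $1\le k\le T$, require event (7) for $g^*$ with parameter $L$, and for every model with parameter $L'$. The total failure probability is at most $4Te^{-L}+4GTe^{-L'}=\delta$. Assume from now on that all these events hold.

**(2) The cost of one step.** In both parts, $W_g^n\ge\mathcal C_g^n(L)$; for (a), this is the comparison in Appendix A.1. So the index of $g^*$ never exceeds $\mathrm{FD}^*$. Suppose model $g$ is picked after $k\ge1$ earlier picks, and put $n=N+kb$. Then $\widetilde{\mathrm{FD}}_g^n-W_g^n\le\mathrm{FD}^*$. Since (5) shows that $\mathcal C_g^n(L')\le(L'/L)\,\mathcal C_g^n(L)$, we obtain

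$$\mathrm{FD}_g-\mathrm{FD}^*\le W_g^n+\mathcal C_g^n(L')\le(1+L'/L)\,W_g^n .$$

Event (7) for $h_1$, together with $\mathbb Eh_1\le m_g+\sqrt{\operatorname{Tr}[\Sigma_g]/n}$, also gives

$$\|\widehat\mu_g-\mu_{\rm r}\|_2\le m_g+\left(1+\sqrt{2L'}\right)\sqrt{\operatorname{Tr}[\Sigma_g]/n}. \tag{9}$$

For (b), substituting (9) into (5) yields $W_g^n=\widetilde O(D_0n^{-1/2})$.

For (a), the definitions give $\Delta_\mu=\widetilde O(s_gn^{-1/2})$, $s_g^2\le2\operatorname{Tr}[\Sigma_g]$ and

$$\operatorname{Tr}[R]\sqrt{\Delta_\Sigma}\le\widetilde O(D_1n^{-1/4})+\operatorname{Tr}[R]\,\Delta_\mu .$$

Substituting these bounds and (9) into (4) yields $W_g^n=\widetilde O(D_1n^{-1/4}+D_2n^{-1/2})$.

**(3) Summation.** The initial samples and the first pick of each model cost at most $(N+1)G\Gamma$ in total. Let $T_g$ be the number of picks of model $g$, so that $\sum_gT_g=T$. For $\alpha\in\{1/4,1/2\}$, comparison with an integral and concavity give

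$$\sum_{g=1}^G\sum_{k=1}^{T_g-1}(N+kb)^{-\alpha}\le\frac{b^{-\alpha}}{1-\alpha}\sum_{g=1}^GT_g^{1-\alpha}\le2\,(G/b)^\alpha\,T^{1-\alpha}.$$

Combining this with step (2) proves both bounds. $\blacksquare$
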